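# When Can Any Kernel Make Unseen Data Pile? A Model-Free Theory of Few-Shot Learning with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study few-shot tasks whose classes are drawn independently from an arbitrary population of distributions. We ask what the best frozen kernel can achieve when it is designed with full knowledge of that population. For scores in the empirical span, the answer is governed, up to polynomial factors, by a quantity involving one training observation. Under a symmetry condition, this gives a necessary and sufficient condition for test piling. We then allow every semialgebraic classifier of the kernel values. When no fixed feature is informative, vanishing few-shot error is attainable if and only if some bounded kernel is noise on the pooled population but has spikes within each class on which almost all class members load. One explicit quadratic rule then succeeds. Finally, every problem learnable from one shot admits test piling, whereas some problems learnable from two shots leave every frozen kernel at chance.

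## 1 Introduction

A standard approach to few-shot classification freezes a pretrained representation and fits a small classifier to each new task. Its success led Tian et al. (2020) to ask whether a good embedding is all that is needed. The main theoretical explanation is geometric. If unseen classes concentrate around separated centers, as training classes do under neural collapse (Papyan et al., 2020), then a few labels suffice (Galanti et al., 2022). Concentration along the separating directions is already enough (Luthra et al., 2026). These results describe a good embedding, but do not say which problems have one.

Data piling theory examines this geometry as the dimension grows with the sample size fixed (Hall et al., 2005; Ahn & Marron, 2010; Chang et al., 2021). Our starting point is Anonymous (2027). In a spiked model, that paper shows that test piling can fail throughout the empirical span of the Gaussian kernel, and that a kernel corrected with auxiliary data restores it. This raises a general question. Can such an obstruction always be removed by changing the kernel?

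Existing lower bounds do not settle this. Dimension and counting arguments cover all kernels (Ben-David et al., 2002; Kamath et al., 2020; Hsu, 2025), but they concern a subspace that does not depend on the target. In a few-shot task, the training inputs come from the target classes, so their span does depend on the target. Sharper analyses restrict the kernel, usually by rotation invariance (Ghorbani et al., 2020; Donhauser et al., 2021). A general argument must also control unbounded coefficients, since cancellation among training observations is what produces piling in Chang et al. (2021).

We answer the question without a parametric model. Section 3 bounds the concentration attainable in the span of any kernel and gives a converse. Section 4 contains the main result, which characterizes few-shot learnability by frozen kernels with nonlinear classifiers. The decomposition into finitely many spikes plus noise, which data piling theory assumes, appears there as a conclusion. Section 5 shows that piling in the span, accuracy of a frozen kernel, and few-shot learnability are three different properties. To our knowledge, these are the first such characterizations for arbitrary kernels.

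The proofs adapt the rescaling of Forster (2002), leverage reweighting in the spirit of Cohen et al. (2015), and the random sampling method of Clarkson (1987). They also use semialgebraic and weak regularity lemmas. Measuring randomness by four-cycles goes back to Chung et al. (1989).

## 2 Few-shot tasks and frozen kernels

### 2.1 Environments

An *environment* is a random probability measure $P$ on a standard Borel space $\mathcal X$. Its pooled population is $\mu=\mathbb EP$. We write $P\varphi=\int\varphi\,dP$.

As in Galanti et al. (2022), a task consists of $K\ge2$ independent copies $P_1,\dots,P_K$ of $P$, with $n$ independent training observations from each. The pooled sample is $X_1,\dots,X_N$, where $N=Kn$. By symmetry, we compare classes 1 and 2. In asymptotic statements, the environment and the kernels depend on an index $p\to\infty$, while $K$ and $n$ are fixed.

A *kernel* is any measurable real function $k(z,x)$ of a training point $z$ and a test point $x$. It need not be bounded, symmetric, or positive semidefinite, so separate encoders for training and test points are allowed. It may depend on the environment and on auxiliary data independent of the task.

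With $Z\sim P$ given $P$, define

$$
\lambda=\sup_{|\varphi|\le1}\mathbb E(P\varphi-\mu\varphi)^2,\qquad
\rho=\sup_{|g|\le1}\mathbb E\{Pg(Z,\cdot)-\mu g(Z,\cdot)\}^2 .
\tag{1}
$$

Thus $\lambda$ measures how much a fixed feature can vary between classes, and $\rho$ lets the feature depend on one class member. Clearly $\lambda\le\rho\le4$.

### 2.2 Scores and heads

Let $\mathcal S_X=\operatorname{span}\{1,k(X_1,\cdot),\dots,k(X_N,\cdot)\}$. When these functions are almost surely square integrable under $P_1$ and $P_2$, put

$$
\mathcal V(f)=\frac{\operatorname{Var}_{P_1}f+\operatorname{Var}_{P_2}f}{2(P_1f-P_2f)^2},\qquad
R_n(k)=\mathbb E\sup_{f\in\mathcal S_X}\frac1{1+4\mathcal V(f)},\qquad R_n^\star=\sup_kR_n(k).
$$

Here $\mathcal V$ is the class-distance-normalized variance (CDNV), set to $\infty$ when the means agree. The ratio $1/(1+4\mathcal V)$ is the squared correlation between the score and a balanced $\pm1$ test label. Hence $R_n\to1$ means that some score in the span piles at two distinct points. At the other extreme, $R_n\to0$ means that the smallest CDNV in the span diverges.

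A *head of complexity $D$* uses at most $D$ kernels. Let $\kappa(x)$ list their values at $(X_1,x),\dots,(X_N,x)$. The head assigns class 1 on a set $H$ that is a Boolean combination of at most $D$ sets $\{x:q(\kappa(x))>0\}$, where each $q$ is a polynomial of degree at most $D$. This includes kernel maximal data piling, ridge regression, SVMs, nearest neighbors, subspace classifiers, and fixed-size ReLU networks applied to $\kappa(x)$. Define

$$
e_{n,D}=\mathbb E\inf_H\tfrac12\{P_1(H^c)+P_2(H)\},\qquad
e^\star=\inf_{n,\,D,\ \mathrm{kernels}}\ \limsup_{p\to\infty}e_{n,D}.
$$

In both $R_n$ and $e_{n,D}$, the coefficients may depend on the true classes. Our impossibility results therefore cover every fitting method.

## 3 Test piling in the empirical span

### 3.1 An obstruction for every kernel

Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1 (One observation controls the span).** *For every environment and all $K$ and $n$,*

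$$
\rho/4\le R_1^\star\le R_n^\star\le C\,N^{7/5}\rho^{1/15}.
$$

*In particular, for fixed $n$, the smallest CDNV in the span diverges for every sequence of kernels if and only if $\rho\to0$.*

The bound does not involve the dimension, the kernel, or the size of the coefficients. If one kernel gives a nonvanishing correlation with $n$ shots, then a bounded kernel does so with one shot. If $\rho$ is small, no correction from auxiliary data can produce piling until $N$ reaches order $\rho^{-1/21}$.

### 3.2 Restoring test piling under symmetry

A positive correlation may come from only part of a class. The following condition excludes this.

**Assumption 1 (Homogeneity).** The space $\mathcal X$ is finite, and $P$ is uniform on a random subset of fixed size $s$. A group $\mathcal G$ of permutations of $\mathcal X$ preserves the law of $P$ and acts transitively on the possible pairs $(P,x)$ with $x\in\operatorname{supp}P$.

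**Theorem 2 (From correlation to piling).** *Suppose Assumption 1 holds, $\rho>0$, and $\epsilon\in(0,1)$. If $\lambda\le\epsilon^2\rho^3/128$ and $\min(n,s)\ge(\epsilon\rho)^{-2}$, then $R_n^\star\ge1-C\epsilon$.*

Theorems 1 and 2 immediately give an exact criterion.

**Corollary 1 (A zero–one law).** *Suppose Assumption 1 holds for each $p$, with $\lambda\to0$ and $s\to\infty$. Then $\lim_{n\to\infty}\liminf_pR_n^\star$ equals $1$ if $\liminf_p\rho>0$, and equals $0$ otherwise.*

## 4 Beyond the span: spikes are necessary and sufficient

### 4.1 Noise kernels and loadings

For a kernel $g$ with $|g|\le1$ and a measure $\nu$, let $\Gamma_\nu(x,x')=\int g(z,x)g(z,x')\,\nu(dz)$. Define

$$
\|g\|_\square^4=\iint\Gamma_\mu^2\,d\mu\,d\mu,\qquad
\Lambda_g(P,x)=\int\Gamma_P(x,x')^2\,P(dx').
$$

The first quantity is the fourth power of the Schatten 4-norm of $g$ as an operator on $L^2(\mu)$. A sequence of kernels bounded by one is a *noise kernel* if $\|g\|_\square\to0$.

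We call $\Lambda_g(P,x)$ the *loading* of $x$. If $g=\sum_j\sigma_ju_j\otimes v_j$ is the singular value decomposition on $L^2(P)$, then $\Lambda_g(P,x)=\sum_j\sigma_j^4v_j(x)^2$. Terms with $\sigma_j^2\le\eta/2$ contribute at most $\eta/2$, and at most $2/\eta$ terms remain. A loading above $\eta$ therefore means that $x$ loads on one of boundedly many spikes.

For example, $g(z,x)=\operatorname{sign}(z^\top x)$ is a noise kernel when $\mu$ has a rotation-invariant density on $\mathbb R^p$. On a class $N(m,I_p)$ with $\|m\|^2\gg\sqrt p$, it is nearly constant, and the spike is a mean. On $N(0,I_p+p^\beta uu^\top)$ with $\|u\|=1$ and $\beta>1/2$, it is nearly $\operatorname{sign}(u^\top z)\operatorname{sign}(u^\top x)$, and the spike is within-class variation.

With $X\sim P$ given $P$, define the *visible fraction*

$$
\tau=\sup_{g\text{ noise},\ \eta>0}\ \liminf_{p\to\infty}\Pr\{\Lambda_g(P,X)>\eta\}.
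$$

### 4.2 The characterization

**Assumption 2 (No informative fixed feature).** $\lambda\to0$ as $p\to\infty$.

This is the regime in which all class information must come from comparisons with the training observations.

**Theorem 3 (Few-shot learnability by frozen kernels).** *Under Assumption 2,*

$$
\tfrac12(1-\tau)^2\le e^\star\le\tfrac12(1-\tau).
$$

*In particular, $e^\star=0$ if and only if $\tau=1$, and $e^\star=1/2$ if and only if $\tau=0$. The upper bound is approached by rules that assign class 1 when*

$$
T(x)=\frac1m\sum_{j=1}^m g(Z_j,Z_j'')\,g(Z_j',Z_j'')\,g(Z_j,x)\,g(Z_j',x)>\frac\eta2,
\tag{2}
$$

*where $g$ is a noise kernel and $(Z_j,Z_j',Z_j'')$ are $m=\lfloor n/3\rfloor$ disjoint triples from the class-1 sample.*

Suppose that some frozen kernels and heads attain arbitrarily small error, even with coefficients chosen from the true classes. Then so does (2), which uses one bounded kernel and fits nothing. Its indicator is a score that piles at $1$ and $0$, as $p\to\infty$ and then $n\to\infty$ along suitable choices of $g$ and $\eta$. Conversely, a piling score can be thresholded. Thus $\tau=1$ is also the exact condition for test piling once nonlinear heads are allowed.

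The question of beating chance needs no assumption. Let $\chi$ be the supremum, over kernels $g_1,\dots,g_4$ bounded by one, of the absolute change in

$$
\mathbb E\,g_1(Z,X)\,g_2(Z,X')\,g_3(Z',X)\,g_4(Z',X')
\tag{3}
$$

when four independent draws from a common class $P$ are replaced by four independent draws from $\mu$.

**Corollary 2 (When every frozen kernel fails).** *For any sequence of environments, $e_{n,D}\to1/2$ for all $n$, $D$, and kernels if and only if $\lambda\to0$ and $\mathbb E\Lambda_g(P,X)\to0$ for every noise kernel $g$. This holds whenever $\chi\to0$. Moreover, $\rho\le4\chi$.*

Hence, if four members of a class look independent, no fixed number of shots helps any frozen kernel.

## 5 Examples

In this section $K=2$.

### 5.1 One shot and two shots

**Theorem 4 (Frozen kernels suffice for one shot but not for two).**

*(a) If any classification rule has balanced error $\epsilon$ with one shot per class, then $R_1^\star\ge1-\sqrt{8\epsilon}$.*

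*(b) There are environments on $\{0,1\}^p$ in which a two-shot rule has error $O(2^{-p/5})$, while $e^\star=1/2$ and $R_n^\star\le Cn^{7/5}2^{-p/150}$ for all $n$.*

In part (b), every kernel needs exponentially many shots before its span can pile.

### 5.2 Polynomial curves

Let $q\to\infty$ through primes and fix $r\ge1$. Let $P$ be uniform on the graph in $\mathbb F_q^2$ of a uniformly random polynomial of degree at most $r$.

**Proposition 1 (Three distinct properties).** *These environments behave as in Table 1.*

| Degree | Shots needed by an unrestricted rule | Piling in the span of some kernel | $e^\star$ |
|---|---|---|---|
| $r=1$ | $2$ | Yes | $0$ |
| $r=2$ | $3$ | No | $0$, even with linear heads |
| $r\ge3$ | $r+1$ | No | $1/2$ |

Table 1: "Yes" means $\lim_n\liminf_qR_n^\star=1$. "No" means $R_n^\star\to0$ for all $n\le q^{1/22}$.

For parabolas, a linear head can be almost perfectly accurate although the CDNV diverges throughout the span of every kernel. Small CDNV in the span is therefore not necessary for few-shot linear classification, even after a change of embedding.

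## 6 Conclusion

An obstruction to test piling cannot always be removed by changing the kernel. Within the span, the relevant quantity is $\rho$. For general heads, it is the fraction of a class that loads on the spikes of a noise kernel.

The results have limits. The exponents in Theorem 1 are not optimized. The kernels in the positive results need not be positive semidefinite or efficiently computable, and the score in Theorem 2 uses the true class. Theorem 3 concerns fixed $n$ and requires Assumption 2. Tasks whose classes share random parameters, and corrections estimated from a growing test batch, are not covered.

## A Technical details

Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\bar P=(P_1+P_2)/2$. Because $\mathcal S_X$ contains the constants,

$$
R_n(k)=\mathbb E\sup_{f\in\mathcal S_X,\ \bar Pf^2\le1}\tfrac14(P_1f-P_2f)^2
=1-\tfrac12\,\mathbb E\min_{f\in\mathcal S_X}\{P_1(f-1)^2+P_2(f+1)^2\}.
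\tag{4}
$$

### A.1 Preliminaries

**Reduction to finite spaces.** Call a kernel a step kernel if it is constant on products of cells of a finite partition of $\mathcal X$. Truncate $k$, approximate it in $L^2$ of the sum of the laws of $(X_i,x)$ with $x\sim\bar P$, and pass to a subsequence. This gives step kernels $k^j$ such that, almost surely, $k^j(X_i,\cdot)\to k(X_i,\cdot)$ in $\bar P$-measure. In the square-integrable case, the convergence holds in $L^2(\bar P)$.

The correlation of a fixed nonconstant score is continuous under the latter convergence. Fatou's lemma then gives $\liminf_jR_n(k^j)\ge R_n(k)$.

For heads, the set $\{q(\kappa^j)>t\}$ converges in measure to $\{q(\kappa)>t\}$ for all but countably many $t$. The latter increases to $\{q(\kappa)>0\}$ as $t\downarrow0$. Hence $\limsup_je_{n,D}(k^j)\le e_{n,D}(k)$.

It therefore suffices to prove the impossibility results for step kernels. Passing to the cells does not increase $\lambda$ or $\rho$, and kernels on the cells pull back with the same $\|\cdot\|_\square$ and loadings. In those proofs, and in Lemmas 2 and 3, we take $\mathcal X$ finite and $\mu$ of full support.

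The first lemma is a form of the little Grothendieck inequality.

**Lemma 1.** *Let $F(z,x)$ take values in a Euclidean space, with $|F|\le b$. Then $\mathbb E|(P-\mu)F(Z,\cdot)|^2\le2b^2\rho$ when $Z\sim P$. If $Z$ is independent of $P$, the bound is $2b^2\lambda$.*

*Proof.* Take $b=1$. For a standard Gaussian vector $\zeta$, put $g_\zeta=|F|\operatorname{sign}\langle\zeta,F\rangle$, so that $F=\sqrt{\pi/2}\,\mathbb E_\zeta[\zeta g_\zeta]$. Bessel's inequality gives $|(P-\mu)F|^2\le(\pi/2)\mathbb E_\zeta\{(P-\mu)g_\zeta\}^2$. Now apply (1). □

**Lemma 2 (Partial Forster rescaling).** *Let $v(z)$, $z\in\mathcal X$, be linearly independent Euclidean vectors, and suppose $\max_z\mu(z)<1/m$. There are a subspace $\mathcal T$ and a positive-definite contraction $B$, equal to the identity on $\mathcal T^\perp$, such that $u(z)=Bv(z)/|Bv(z)|$ and $M=m\,\mu(uu^\top)$ satisfy*

$$M\preceq I,\qquad \Pi_{\mathcal T}M\Pi_{\mathcal T}=\Pi_{\mathcal T}.$$

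*Proof.* Normalize $|v(z)|=1$ and work in the span of these vectors, extending $B$ by the identity afterwards. Minimize

$$\Phi(A)=m\sum_z\mu(z)\log\{v(z)^\top Av(z)\}-\log\det A,\qquad0\prec A\preceq I.$$

The logarithms in the sum are nonpositive. With $\theta=m\max_z\mu(z)<1$, Hadamard's inequality gives $\Phi(A)\ge-(1-\theta)\log\det A+\text{const}$. A minimizer therefore exists.

Put $B=A^{1/2}$ and $\mathcal T=\operatorname{range}(I-A)$. For symmetric $Y$, the derivative of $\Phi\{B(I-tY)B\}$ at zero is $\operatorname{tr}\{(I-M)Y\}$. If $Y\succeq0$, small $t>0$ is feasible, which gives $M\preceq I$. If $Y$ is supported on $\mathcal T$, both signs of $t$ are feasible, which gives the equality. □

**Lemma 3 (Reweighting).** *Let $V$ be a space of functions on $\mathcal X$ of dimension at most $d$, and let $\delta\in(0,1)$. There is $\psi:\mathcal X\to[0,1]$ with $\mu(1-\psi)\le\delta$ and $\|\psi\varphi\|_\infty^2\le(d/\delta)\|\psi\varphi\|_\mu^2$ for every $\varphi\in V$.*

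*Proof.* Let $a(x)\in\mathbb R^d$ list the values of a spanning set. For $t>0$, the function

$$(\delta/d)\log\det A-\mu\log(1+a^\top Aa)-t\operatorname{tr}A$$

attains its maximum over $A\succ0$. With $\omega=1/(1+a^\top Aa)$, stationarity gives $(\delta/d)A^{-1}=\mu(\omega aa^\top)+tI$. Multiplying by $A$ and taking traces yields $\mu(1-\omega)\le\delta$. For $\varphi=c^\top a$,

$$\omega\varphi^2\le\omega\,(a^\top Aa)(c^\top A^{-1}c)\le(d/\delta)\{\mu(\omega\varphi^2)+t|c|^2\}.$$

Let $\psi^2$ be a limit point of $\omega$ as $t\downarrow0$. □

### A.2 Proof of Theorem 1

*Proof.* For the lower bound, use $f=g(X_1,\cdot)$ in (4), with $X_1$ from class 1 and $|g|\le1$, and apply Jensen's inequality over $P_2$. Monotonicity in $n$ is clear.

For the upper bound, fix $\delta\in(0,1)$ and set

$$m=N^2/\delta,\quad L=\lceil m^2/\delta\rceil,\quad d=L+N+2,\quad\delta_0=\delta/N,\quad\delta_1=\delta_0/(64Nd).$$

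Append to every observation an independent uniform tag with more than $m$ values, which the kernel ignores. This changes neither $R_n(k)$ nor $\rho$, and ensures $\max_z\mu(z)<1/m$.

Call $f=b+\sum_i\alpha_ik(X_i,\cdot)$ *admissible* if $\bar Pf^2\le1$ and $|\alpha|\le1/t$. By monotone convergence, it suffices to bound the supremum in (4) over admissible scores, uniformly in $t>0$.

Draw reference points $Z_1,\dots,Z_L\sim\mu$ independently of everything else. Let $W$ be spanned by $1$, the functions $k(Z_j,\cdot)$, and the kernel sections at the training points of classes $3,\dots,K$. Let $\mathcal I$ index the training points of classes 1 and 2. Put $W_0=W$ and $W_i=W+\mathbb R\,k(X_i,\cdot)$ for $i\in\mathcal I$. These spaces have dimension at most $d$.

**Step 1: controlling cancellation.** We claim that, outside an event of probability $C(\delta+N^2\rho)$, every admissible $f$ can be written as

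$$
f=w+\sum_{i\in\mathcal I}\varphi_i,\qquad w\in W,\quad\varphi_i\in W_i,\quad\sum_{i\in\mathcal I}\|\varphi_i\|^2_{P_{3-y_i}}\le C,
\tag{5}
$$

where $y_i\in\{1,2\}$ is the class of $X_i$.

Condition on $P_2$ and on the samples of classes $2,\dots,K$. Apply Lemma 2 to

$$v(z)=(k(z,\cdot),\,te_z)\in L^2(P_2)\oplus\mathbb R^{\mathcal X}.$$

Let $E$ be spanned by $(1,0)$ and the vectors $(k(X_i,\cdot),0)$ for $X_i$ outside the class-1 sample, so that $\dim E\le N$. For distinct class-1 indices $i,j$, Lemmas 1 and 2 give

$$
\mathbb E\langle u(X_i),u(X_j)\rangle^2=\mathbb E\|P_1(uu^\top)\|_F^2\le1/m+2\rho,\qquad
\mathbb E|\Pi_{BE}u(X_i)|^2\le N/m.
$$

By Markov's inequality, outside an event of probability $C(\delta+N^2\rho)$, the class-1 vectors $u(X_i)$ have Gram matrix at least $\frac34I$ and satisfy $\sum_i|\Pi_{BE}u(X_i)|^2\le\frac14$. These $X_i$ are then distinct, and

$$\Big|\sum_{y_i=1}\beta_iu(X_i)+Be\Big|^2\ge|\beta|^2/2\qquad\text{for all }\beta\text{ and all }e\in E.$$

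Take $\beta_i=\alpha_i|Bv(X_i)|$. For a suitable $e$, the vector on the left is $B(f,\,t\sum_{y_i=1}\alpha_ie_{X_i})$. Its squared norm is at most $2+1$, so $|\beta|^2\le6$.

Next put $\hat M=(m/L)\sum_ju(Z_j)u(Z_j)^\top$. Since $\mathbb E\|\hat M-M\|_F^2\le m^2/L\le\delta$, we have $\|\hat M-M\|\le1/2$ outside an event of probability $4\delta$. For each $z$ there is then $h\in\mathcal T$ with $|h|\le2$ and $\Pi_{\mathcal T}\hat Mh=\Pi_{\mathcal T}u(z)$.

The vector $u(z)-\hat Mh$ has norm at most $4$ and lies in $\mathcal T^\perp$, so $B^{-1}$ fixes it. It therefore equals $v(z)/|Bv(z)|$ minus a linear combination of the $v(Z_j)$. Its first component gives a function

$$g_z\in k(z,\cdot)/|Bv(z)|+W,\qquad\|g_z\|_{P_2}\le4.$$

Set $\varphi_i=\beta_ig_{X_i}$, which belongs to $\alpha_ik(X_i,\cdot)+W$. Repeating the argument with classes 1 and 2 exchanged proves (5).

**Step 2: comparing the classes.** Let $\psi_0$ be given by Lemma 3 for $(W_0,\delta_0)$, and $\psi_i$ for $(W_i,\delta_1)$. Let $a_i(x)$ list the values of an $L^2(\mu)$-orthonormal basis of $\psi_iW_i$. Then $|a_i(x)|^2\le d/\delta_1$.

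The space $W$ is independent of classes 1 and 2. Given $W$, both $\psi_i$ and $a_i$ are functions of $(X_i,x)$ alone, or of $x$ alone when $i=0$. Apply Lemma 1 and Markov's inequality to $1-\psi_i$, $a_i$, and $a_ia_i^\top$. Outside an event of probability $CN(d/\delta_1)^2\rho$, for $l=1,2$,

$$P_l(1-\psi_0)\le2\delta_0,\qquad P_l(1-\psi_i)\le2\delta_1\quad(i\in\mathcal I),$$

and, for all $i\in\mathcal I\cup\{0\}$ and $\varphi\in\psi_iW_i$,

$$
\tfrac12\|\varphi\|_\mu^2\le\|\varphi\|_{P_l}^2\le\tfrac32\|\varphi\|_\mu^2,\qquad
|P_l\varphi-\mu\varphi|\le\sqrt{\delta_0}\,\|\varphi\|_\mu.
\tag{6}
$$

**Step 3: bounding the mean difference.** Work outside all the exceptional events. By (5) and (6), $\sum_{i\in\mathcal I}\|\psi_i\varphi_i\|_\mu\le C\sqrt N$.

Put $\Psi=\prod_{i\in\mathcal I}\psi_i$. Since $w=f-\sum_i\varphi_i$, we get $\|\Psi w\|_{P_1}\le C\sqrt N$. Also $\|1-\Psi\|_{P_1}^2\le2N\delta_1$. Thus

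$$
\|\psi_0w\|_\mu\le\sqrt2\,\big\{\|\Psi w\|_{P_1}+\|\psi_0w\|_\infty\sqrt{2N\delta_1}\big\}
\le C\sqrt N+\tfrac14\|\psi_0w\|_\mu,
$$

and hence $\|\psi_0w\|_\mu\le C\sqrt N$.

Let $\tilde f=\psi_0w+\sum_i\psi_i\varphi_i$. By (6), $|P_1\tilde f-P_2\tilde f|\le C\sqrt{N\delta_0}=C\sqrt\delta$. Comparing both $f$ and $\tilde f$ with $\psi_0\Psi f$ gives

$$|f-\tilde f|\le(1-\psi_0\Psi)\Big(|f|+|\psi_0w|+\sum_i|\psi_i\varphi_i|\Big).$$

Since $\|1-\psi_0\Psi\|_{P_l}^2\le3\delta_0$, Cauchy–Schwarz yields $P_l|f-\tilde f|\le C\sqrt\delta$. Therefore $(P_1f-P_2f)^2\le C\delta$ for every admissible $f$.

On the exceptional events, the supremum in (4) is at most one. As $d/\delta_1\le CN^{10}\delta^{-7}$,

$$R_n(k)\le C\big(\delta+N^{21}\rho\,\delta^{-14}\big).$$

Choose $\delta=(N^{21}\rho)^{1/15}$. If this is at least one, the claim is trivial. If $\rho=0$, let $\delta\downarrow0$. □

### A.3 Proof of Theorem 2

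*Proof.* Let $g$ attain $\rho$. Put $g_z=g(z,\cdot)-\mu g(z,\cdot)$ and $a(P,z)=Pg_z$. Then $|g_z|\le2$, $\|g_z\|_\mu\le1$, $|a|\le2$, and $\mathbb Ea(P,Z)^2=\rho$.

On $L^2(\mu)$, define $\Sigma_P=\int g_z\otimes g_z\,P(dz)$ and $\Sigma=\mathbb E\Sigma_P$. Lemma 1 gives $\mathbb E\|\Sigma_P-\Sigma\|_F^2\le2\lambda$.

Let $\eta=\epsilon\rho$, and let $v_j$ be the orthonormal eigenfunctions of $\Sigma$ with eigenvalues above $\eta$. They have $\mu$-mean zero. The integral kernel of $\Sigma$ is at most $4$ on the diagonal, so $\sum_jv_j(x)^2\le4/\eta$. Let $g_z'$ be $g_z$ minus its projection on these eigenfunctions. Then $|g_z'|\le6/\sqrt\eta$, and Lemma 1 gives

$$\theta:=\mathbb E[a(P,Z)\,Pg_Z']\ge\rho-\sqrt{8\rho\lambda/\eta}\ge\rho/2.$$

The function $\varphi_P=\int a(P,z)g_z'\,P(dz)$ is orthogonal to every $v_j$. By Cauchy–Schwarz, $\|\varphi_P\|_\mu^2\le(Pa^2)(\eta+\|\Sigma_P-\Sigma\|)$. Hence

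$$\mathbb E\|\varphi_P\|_\mu^2\le\rho\eta+\sqrt{8\rho\lambda}\le2\epsilon\rho^2.$$

Choose independent uniform elements $\gamma_z\in\mathcal G$ for $z\in\mathcal X$. Define the kernel $k(z,x)=g'_{\gamma_zz}(\gamma_zx)$ and the score

$$f(x)=\frac1{n\theta}\sum_{y_i=1}Y_i,\qquad Y_i=a(\gamma_{X_i}P_1,\gamma_{X_i}X_i)\,k(X_i,x).$$

Given $(P_1,x)$, each $Y_i$ has mean $\mathbb E_\gamma\varphi_{\gamma P_1}(\gamma x)$. By transitivity, this equals $\theta$ for every $x\in\operatorname{supp}P_1$. For $x\sim P_2$, its mean square is at most $2\epsilon\rho^2$, by Jensen's inequality and invariance.

Two summands share a group element only when their training points coincide. Their conditional covariance is therefore at most $\mathbb E[Y_i^2\mid P_1,x]/s$. Under either test class, $\mathbb EY_i^2\le36\rho/\eta=36/\epsilon$. It follows that

$$
\mathbb E\{P_1(f-1)^2+P_2f^2\}\le\frac4{\rho^2}\Big\{2\epsilon\rho^2+\frac{72}\epsilon\Big(\frac1n+\frac1s\Big)\Big\}\le C\epsilon.
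$$

Fix a realization of $(\gamma_z)$ satisfying this bound and use $2f-1$ in (4). □

### A.4 Proof of Theorem 3

We use two published results.

**Semialgebraic regularity** (Fox et al., 2016; for weighted points, Chernikov & Starchenko, 2018). For a semialgebraic set $E\subset(\mathbb R^b)^N$ and $\epsilon>0$, there is $Q_0(E,\epsilon)$ with the following property. The support of any finitely supported probability measure $\nu$ on $\mathbb R^b$ has a partition into at most $Q_0$ parts such that the product cells meeting both $E$ and $E^c$ have total $\nu^{\otimes N}$-measure at most $\epsilon$.

**Weak regularity** (Frieze & Kannan, 1999). Given $Q$ functions $t_a:\mathcal X^2\to[0,1]$ and $\zeta>0$, there is a partition of $\mathcal X$ into at most $Q_1(Q,\zeta)$ blocks with the following property. If $s_a$ averages $t_a$ under $\mu\otimes\mu$ over products of blocks, then $|\iint(t_a-s_a)(z,x)u(z)v(x)\,d\mu\,d\mu|\le\zeta$ for all $a$ and all $|u|,|v|\le1$.

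*Proof of Theorem 3.* Let $|g|\le1$, and let $P,P'$ be independent classes. Replace $P$ by $\mu$ using (1), exchange the roles of the two arguments of $g$, and replace $P'$ by $\mu$. This gives

$$
\mathbb E\iint\Gamma_P^2\,dP'dP'\le2\lambda+2\,\mathbb E\iint\{P'[g(z,\cdot)g(z',\cdot)]\}^2\,d\mu\,d\mu\le6\lambda+4\|g\|_\square^4.
\tag{7}
$$

The same bound holds with $P'=\mu$.

**Upper bound.** Given $(P_1,x)$, the statistic $T(x)$ has mean $\Lambda_g(P_1,x)$ and variance at most $1/m$. For $x\sim P_2$, expanding the square and applying Cauchy–Schwarz gives

$$
\mathbb E\Lambda_g(P_1,x)=\mathbb E\iint P_1[g(z,\cdot)g(z',\cdot)]\;\mu[g(z,\cdot)g(z',\cdot)]\,dP_1dP_1
\le\Big(\mathbb E\iint\Gamma_{P_1}^2\,d\mu\,d\mu\Big)^{1/2}.
$$

For a noise kernel, this tends to zero by (7). By Chebyshev's inequality, the error of (2) is at most

$$\tfrac12\Pr\{\Lambda_g(P,X)\le\eta\}+C/(m\eta^2)+o(1).$$

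Let $p\to\infty$ and then $n\to\infty$, and optimize over $g$ and $\eta$.

**Lower bound.** Fix $n$, $D$, the kernels, and $\epsilon\in(0,1)$. Steps 1 and 2 replace the real kernel values by boundedly many colors. Steps 3 to 5 show that these colors cannot separate points with small loadings.

**Step 1: a bounded list of tests.** Let $\phi(x)\in\mathbb R^d$ list the monomials of degree at most $D$ in $\kappa(x)$. Each inequality in a head has the form $\langle\alpha,\phi(x)\rangle>0$. Draw independent reference points $x_1,\dots,x_M\sim\mu$. Let $\mathcal L$ consist of $\phi(x_1),\dots,\phi(x_M)$ and the coordinate vectors of $\mathbb R^d$.

Given $\alpha$, consider all $\alpha'$ such that, for every $\ell\in\mathcal L$, the number $\langle\alpha',\ell\rangle$ is zero or has the sign of $\langle\alpha,\ell\rangle$. They form a pointed polyhedral cone containing $\alpha$. By Carathéodory's theorem, $\alpha$ is a positive combination of at most $d$ extreme rays $b_j$. Each $b_j$ can be taken to be plus or minus the generalized cross product of $d-1$ members of $\mathcal L$.

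A *pattern* $\sigma$ records these indices and signs, with the empty pattern for $\alpha=0$. The number of patterns is polynomial in $M$, and each involves at most $d^2$ reference points. Define

$$
U_\sigma=\{x:\langle b_j,\phi(x)\rangle>0\text{ for some }j\},\qquad
J_\sigma=U_\sigma\cap\{x:\langle b_j,\phi(x)\rangle<0\text{ for some }j\}.
$$

If $\sigma$ arises from $\alpha$, then $J_\sigma$ contains no reference point. Outside $J_\sigma$, the set $\{\langle\alpha,\phi\rangle>0\}$ agrees with $U_\sigma$.

For a fixed pattern, the probability that $\mu(J_\sigma)>\epsilon$ while $J_\sigma$ contains no reference point is at most $(1-\epsilon)^{M-d^2}$. Take $M=M(N,D,\epsilon)$ large and use a union bound. We can then fix the reference points so that, with probability at least $1-\epsilon$ over the training sample, $\mu(J_\sigma)\le\epsilon$ for every pattern arising from some $\alpha$.

**Step 2: colors.** Let $r_x(z)$ list the kernel values at $(z,x),(z,x_1),\dots,(z,x_M)$. Each statement $x\in U_\sigma$ or $x\in J_\sigma$ is a semialgebraic condition on $(r_x(X_1),\dots,r_x(X_N))$. This finite list of conditions depends only on $N,D,\epsilon$.

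For each $x$, apply semialgebraic regularity to the image of $\mu$ under $r_x$, once for each condition, and take a common refinement. We obtain a partition of $\mathcal X$ into at most $Q_0(N,D,\epsilon)$ parts. The product cells on which some condition is nonconstant, called *mixed*, have total $\mu^{\otimes N}$-measure at most $\epsilon$.

Define the color $c(z,x)$ to record the part containing $z$, together with a table that depends only on $x$. The table lists the mixed cells and the truth values of all conditions on the other cells. There are at most $Q=Q(N,D,\epsilon)$ colors. Put $\mathbf c(x)=(c(X_i,x))_{i\le N}$.

For fixed $x$, the joint law of the parts containing $X_1,\dots,X_N$ is within $NQ_0\sqrt\lambda$ in total variation of its law under $\mu^{\otimes N}$. The training sample thus falls in a mixed cell with probability at most $\epsilon+o(1)$, uniformly in $x$.

For a head $H$, let $\mathcal B_H$ contain the color vectors that indicate either a mixed cell or membership in one of the at most $D$ sets $J_\sigma$ used by $H$. When $\mathbf c(x)\notin\mathcal B_H$, the vector $\mathbf c(x)$ determines whether $x\in H$. Moreover,

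$$
\mathbb E\sup_H\mu\{\mathbf c\in\mathcal B_H\}\le(D+2)\epsilon+o(1).
\tag{8}
$$

**Step 3: extracting noise kernels.** Apply weak regularity to $t_a=\mathbf 1\{c=a\}$ for $a\le Q$. Let $\zeta\to0$ so slowly that $Q_1\sqrt\lambda\to0$. Put $g_a=t_a-s_a$, so that $|g_a|\le1$. Fixing one training point and one test point in the fourfold integral for $\|g_a\|_\square^4$ shows that it is at most $\zeta$. Each $g_a$ is therefore a noise kernel.

For $\eta>0$, let $h(P,x)=\mathbf 1\{\max_a\Lambda_{g_a}(P,x)\le\eta\}$. We claim that

$$
\limsup_p\mathbb Eh(P,X)\ge1-\tau.
\tag{9}
$$

Take $\xi$ uniform on $[0,1/Q]^Q$ and put $g=\sum_a\xi_ag_a$. This is a noise kernel for every choice of $\xi=\xi_p$. The loading $\Lambda_g(P,x)$ is a quartic form in $\xi$, and its coefficient of $\xi_a^4$ is $\Lambda_{g_a}(P,x)$.

Quartic forms with largest absolute coefficient one form a compact set, and each has a null zero set. So for every $\epsilon'>0$ there is $\eta'(Q,\eta,\epsilon')>0$ such that $\Pr_\xi\{\Lambda_g(P,x)>\eta'\}\ge1-\epsilon'$ whenever $h(P,x)=0$. Choosing $\xi_p$ by Fubini's theorem gives $\tau\ge(1-\epsilon')\liminf_p(1-\mathbb Eh)$. This proves (9).

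**Step 4: the colors of points with small loadings.** Put $\nu_0=\mu$, and $\nu_l=h(P_l,\cdot)P_l$ for $l=1,2$. For a block $A$ and a color vector $\mathbf a$, let $S(\mathbf a\mid A)=\prod_is_{a_i}(X_i,x)$ for any $x\in A$. This is a probability distribution in $\mathbf a$. Define

$$\Delta_l=\sum_{\mathbf a}\Big|\nu_l\{\mathbf c=\mathbf a\}-\sum_A\nu_l(A)S(\mathbf a\mid A)\Big|.$$

In $\nu_l\{\mathbf c=\mathbf a\}=\nu_l\prod_it_{a_i}(X_i,\cdot)$, replace the factors $t_{a_i}$ by $s_{a_i}$ one at a time. Each error has the form $\nu_l[w\,g_a(X_i,\cdot)]$, where $|w|\le1$ and $w$ is independent of $X_i$ given the classes. If $X_i$ comes from class $j$, its mean square is at most

$$\mathbb E\iint|\Gamma_{P_j}|\,d\nu_l\,d\nu_l,$$

with $\Gamma$ formed from $g_a$. When $j=l$, this is at most $\sqrt\eta$ by Cauchy–Schwarz and the definition of $h$. When $j\ne l$, it tends to zero by (7). Hence

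$$
\mathbb E\Delta_l\le NQ^N\eta^{1/4}+o(1),\qquad l=0,1,2.
\tag{10}
$$

**Step 5: the common mass.** Let $m(\mathbf a)=\sum_A\min_{l\in\{0,1,2\}}\nu_l(A)\,S(\mathbf a\mid A)$. Up to total error $\Delta_l$, this measure is dominated by the law of $\mathbf c$ under $\nu_l$. Every head therefore satisfies

$$
\begin{aligned}
P_1(H^c)+P_2(H)&\ge\sum_{\mathbf a\notin\mathcal B_H}\min\big(\nu_1\{\mathbf c=\mathbf a\},\nu_2\{\mathbf c=\mathbf a\}\big)\\
&\ge\sum_A\min_l\nu_l(A)-\mu\{\mathbf c\in\mathcal B_H\}-\Delta_0-\Delta_1-\Delta_2.
\end{aligned}
\tag{11}
$$

The variables $\theta_l(A)=\min\{1,\nu_l(A)/\mu(A)\}$, $l=1,2$, are independent and identically distributed in $[0,1]$. Using $\min(\theta_1,\theta_2)\ge\theta_1\theta_2$ and Jensen's inequality,

$$
\mathbb E\sum_A\min_l\nu_l(A)\ge\Big(\sum_A\mu(A)\,\mathbb E\theta_1(A)\Big)^2\ge\big(\mathbb Eh-Q_1\sqrt\lambda\big)_+^2.
$$

The last step uses $\min\{\mu(A),\nu_1(A)\}\ge\nu_1(A)-|P_1(A)-\mu(A)|$. Combining (8)–(11) gives

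$$2\limsup_pe_{n,D}\ge(1-\tau)^2-(D+2)\epsilon-3NQ^N\eta^{1/4}.$$

Since $Q$ does not depend on $\eta$, we may let $\eta\downarrow0$ and then $\epsilon\downarrow0$. □

### A.5 Proof of Corollary 2

*Proof.* If the two conditions hold, then $\tau=0$ along every subsequence. Theorem 3 gives $e_{n,D}\to1/2$.

Conversely, every function bounded by one is an average of $\pm1$-valued functions. Some $\pm1$-valued $\varphi$ therefore has $\mathbb E(P_1\varphi-P_2\varphi)^2\ge\lambda$. The better of the classifiers $\pm\varphi$ has mean error at most $1/2-\lambda/8$, so $\lambda\to0$ is necessary. If $\lambda\to0$ but $\mathbb E\Lambda_g\not\to0$ for a noise kernel, then $\tau>0$ along a subsequence, because $0\le\Lambda_g\le1$. Theorem 3 then gives $e^\star<1/2$ along that subsequence.

Finally, taking $g_1=\dots=g_4=g$ in (3) gives $\mathbb E\Lambda_g\le\|g\|_\square^4+\chi$. Taking $g_1=g_2=\{g-\mu g(z,\cdot)\}/2$ and $g_3=g_4=1$ gives $\lambda\le\rho\le4\chi$. □

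### A.6 Proof of Theorem 4

*Proof.* (a) Let $\nu=\mathbb E(P\otimes P)$, and let $\ell$ be the density of its absolutely continuous part with respect to $\mu^{\otimes2}$. Put $t=\int\min(\ell,1)\,d\mu^{\otimes2}$. Every one-shot rule has error at least

$$
\frac12\int\min\{\ell(z_1,x),\ell(z_2,x)\}\,d\mu^{\otimes3}
\ge\frac12\int\Big(\int\min\{\ell(z,x),1\}\,\mu(dz)\Big)^2\mu(dx)\ge\frac{t^2}2.
$$

There is a set $A$ with $\nu(A^c)+\mu^{\otimes2}(A)=t$. Use $k=\mathbf 1_A$ and $f=2k(X_1,\cdot)-1$ in (4). This gives $R_1^\star\ge1-2t\ge1-\sqrt{8\epsilon}$.

(b) Let $q=2^p$, $s=\lceil q^{1/5}\rceil$, and $M=sq^2$. Draw $M$ lists, each of $s$ independent uniform points of $\{0,1\}^p$. Let $P$ be the empirical measure of a uniformly chosen list.

By multilinearity, $\chi$ is attained at $\pm1$-valued kernels, and there are $2^{4q^2}$ such quadruples. For each quadruple, (3) is an average of $M$ independent variables in $[-1,1]$. Their mean is within $12/s$ of the value for four independent uniform points. By Hoeffding's inequality, a deviation above $3/\sqrt s$ has probability at most $2e^{-4.5q^2}$. Also, the expected $\ell_1$ distance from $\mu$ to the uniform law is at most $\sqrt{q/(Ms)}\le1/s$. Thus $\chi\le C2^{-p/10}$ with probability tending to one.

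Assign $x$ to class 1 if some list contains $x$ and both class-1 training points. This rule never errs on class 1. For a class-2 test point, average over the construction. Except with probability $O(1/s)$, the three points are distinct and neither task list contains all of them. Each other list contains them with probability at most $(s/q)^3$. The mean error is therefore $O(1/s+Ms^3/q^3)=O(2^{-p/5})$.

By Markov's inequality, both bounds hold for some choice of lists when $p$ is large. Corollary 2 and Theorem 1 complete the proof. □

### A.7 Proof of Proposition 1

*Proof.* The measure $\mu$ is uniform. Any $r+1$ draws from a class are within $O(1/q)$ in total variation of independent uniform points. Hence $r$ shots leave every rule at chance, whereas $r+1$ shots determine the polynomial with probability $1-O(1/q)$.

The same fact gives $\lambda=O(1/q)$ for $r\ge1$, $\rho=O(1/q)$ for $r\ge2$, and $\chi=O(1/q)$ for $r\ge3$. Theorem 1 and Corollary 2 give the negative entries of the table.

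Let $\operatorname{sl}(z,x)\in\mathbb F_q$ be the slope between two points. Put $g(z,x)=\cos\{2\pi\operatorname{sl}(z,x)/q\}$, and set all kernels to zero where the slope is undefined.

For $r=1$, the slope is constant on a class, so this kernel gives $\rho\ge1/2-o(1)$. The maps $(t,y)\mapsto(t+c,\,y+at+b)$ verify Assumption 1. Corollary 1 gives piling, and thresholding gives $e^\star=0$.

For $r=2$, let class 1 be the graph of $at^2+bt+c$, where $a\ne0$ with probability $1-1/q$. The slope between its points at $t$ and $t'$ is $a(t+t')+b$. Fix $\delta\in(0,1/2)$, and put $I=\{0,\dots,\lfloor\delta q\rfloor\}$ and $k=\mathbf 1\{\operatorname{sl}\in I\}$. Let $f$ be the sum of $k(X_i,\cdot)$ over the class-1 training points whose first coordinates satisfy $at_i\in I$.

On class 1, $f$ vanishes unless $at+b\in I-I$, which has probability at most $2\delta+o(1)$. A class-2 test point is uniform and independent of the class-1 sample. Its slopes to two distinct points are asymptotically independent and uniform, since two nonparallel lines meet exactly once. The number of summands is asymptotically binomial with parameters $n$ and $\delta$. By Chebyshev's inequality, $f=0$ on class 2 with probability $O(1/(n\delta^2))+o(1)$.

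The linear head that assigns class 1 when $f<1/2$ thus has error $O(\delta+1/(n\delta^2))+o(1)$. Let $q\to\infty$, then $n\to\infty$, and then $\delta\downarrow0$. □
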